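# A Short Proof of Strong Convergence of an Implicit Algorithm for Split Monotone Variational Inclusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ceng and Yuan studied an implicit iteration for a split variational inclusion coupled with a fixed-point problem for countably many nonexpansive mappings in real Hilbert spaces. Their theorem states that, if a common solution exists and the parameters satisfy certain control conditions, the iterates converge in norm to the common solution selected by a strongly monotone variational inequality. We give a short self-contained proof under slightly weaker hypotheses. It rests on one inequality, used only at the steps where the distance to the solution fails to decrease quickly. It needs no preliminary proof of boundedness or asymptotic regularity, no limit of the $W$-mappings, and no auxiliary lemma on real sequences.

**Keywords:** split variational inclusion; common fixed point; $W$-mapping; implicit iteration; strong convergence

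## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces. Norm convergence is written $\to$, weak convergence is written $\rightharpoonup$, and $\mathrm{Fix}(T)$ is the fixed-point set of a mapping $T$. A bounded linear operator $D$ on $H_1$ is *strongly positive* with coefficient $\bar\xi>0$ if $\langle Dx,x\rangle\ge\bar\xi\|x\|^2$ for all $x$. Self-adjointness is not required.

Let $A:H_1\to H_2$ be bounded and linear, and let $B_i:H_i\to2^{H_i}$, $i=1,2$, be maximal monotone. The *split variational inclusion problem* [1,2] asks for a point of
$$\Gamma=\{x\in H_1:\ 0\in B_1x,\ 0\in B_2(Ax)\}.$$
We fix $\lambda>0$ and write $J_i=(I+\lambda B_i)^{-1}$ for the resolvents.

Given nonexpansive mappings $S_1,S_2,\dots$ of $H_1$ into itself and weights $\zeta_i\in(0,1)$, the $W$-mappings [3] are defined by
$$U_{n,n+1}=I,\qquad U_{n,k}=(1-\zeta_k)I+\zeta_kS_kU_{n,k+1}\quad(k=n,\dots,1),\qquad W_n=U_{n,1}.\tag{1}$$

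Ceng and Yuan [4, Theorem 1] showed that the implicit scheme (7) below converges strongly to a point of $\Gamma\cap\bigcap_i\mathrm{Fix}(S_i)$, when this set is nonempty and the parameters are suitably controlled. They bound the orbit, prove $x_{n+1}-x_n\to0$ by Suzuki's lemma [5], show that several residuals vanish, and pass to the limit mapping $W=\lim W_n$. They finish with a lemma on recursions of the form
$$a_{n+1}\le(1-t_n)a_n+t_nb_n.\tag{2}$$

For related schemes there is a shorter route, due to Maingé [6], which examines the indices where the distance to the solution increases. Variants of its scalar lemma appear in [7] and [8, Lemma 3.1], and general convergence theorems for sequences of quasi-nonexpansive mappings appear in [9,10]. The closest work we know is that of Sulaver [11, Theorem 4.3]. It treats a different implicit scheme, with no operator $D$ and with $W_n$ outside the implicit equation, and it avoids both Suzuki's lemma and the limit $W$. It still bounds the orbit first, derives a decrease estimate and a separate recursion (2), and then argues in two cases according to whether the distances are eventually monotone.

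In this paper we prove the theorem of Ceng and Yuan without any of these stages. Expanding squared distances about the new iterate gives inequality (9), whose constants do not depend on the orbit. At the steps where the squared distance to the solution drops by at most $\varepsilon\alpha_n$, this inequality yields boundedness, vanishing residuals and closeness to the solution together. At all other steps the distance decreases by definition.

Selecting steps by the amount of decrease is an old idea, found in [6] and in the analysis of subgradient methods [12]. The lemmas of Section 2 are also known in substance. Our contribution is inequality (9) and its use in Step 4 of the proof.

## 2. Preliminaries

We use Banach's contraction principle, the weak sequential compactness of closed balls, and the following textbook facts [13].

The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and $z=P_Cx$ if and only if $z\in C$ and $\langle x-z,p-z\rangle\le0$ for all $p\in C$.

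The resolvent $J$ of a maximal monotone operator is single-valued and everywhere defined, its fixed points are the zeros of the operator, and
$$\|Jx-Jy\|^2+\|e\|^2\le\|x-y\|^2,\qquad\text{where } e=(I-J)x-(I-J)y.\tag{3}$$
Expanding the first square shows that (3) is the same as $\|e\|^2\le\langle e,x-y\rangle$.

The spectral radius of $A^*A$ is $L=\|A\|^2$. Finally,
$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2.\tag{4}$$

Everything else is proved here. The first lemma contains the classical demiclosedness principle; see [14].

**Lemma 1.** *Let $T$ be a nonexpansive self-mapping of a real Hilbert space. Then $\mathrm{Fix}(T)$ is closed and convex. If $v_n\rightharpoonup w$ and $Tv_n-v_n\to0$, then $Tw=w$.*

**Proof.** For each $x$, the function $h_x(p)=\|Tx-p\|^2-\|x-p\|^2$ is continuous and affine in $p$. We have $\mathrm{Fix}(T)=\bigcap_x\{p:h_x(p)\le0\}$: one inclusion follows from nonexpansiveness, the other from taking $x=p$. This proves the first claim. For the second, $\{v_n\}$ is bounded and $\|Tw-v_n\|\le\|w-v_n\|+\|Tv_n-v_n\|$, so $\|Tw-w\|^2=h_w(w)=\lim h_w(v_n)\le0$. □

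The second lemma is the usual estimate for split problems; compare [2] and [4, (15)–(18)].

**Lemma 2.** *Let $\gamma>0$ and $\gamma L<2$. Put*
$$E=(I-J_2)A,\qquad V=I-\gamma A^*E,\qquad G=J_1V,\qquad\kappa=\gamma(2-\gamma L).$$
*Then $G$ is nonexpansive, and for all $u\in H_1$ and $z\in\Gamma$,*
$$\|Gu-Vu\|^2+\kappa\|Eu\|^2\le\|u-z\|^2-\|Gu-z\|^2.\tag{5}$$

**Proof.** Let $u,v\in H_1$ and $e=Eu-Ev$. By (3) for $J_2$,
$$\|Vu-Vv\|^2=\|u-v\|^2-2\gamma\langle e,Au-Av\rangle+\gamma^2\|A^*e\|^2\le\|u-v\|^2-\kappa\|e\|^2.$$
Thus $V$ and $G$ are nonexpansive. Now take $v=z$, for which $Ez=0$ and $Vz=J_1z=z$. By (3) for $J_1$, we have $\|Gu-z\|^2+\|Gu-Vu\|^2\le\|Vu-z\|^2$, and (5) follows. □

The third lemma is a form of the condition of Nakajo, Shimoji and Takahashi [15]. Its level-by-level proof appears for fixed depth in [16, Lemma 14], and a quantitative version is [11, Theorem 3.1].

**Lemma 3.** *Suppose that the mappings $S_i$ in (1) have a common fixed point $z$. Then every $U_{n,k}$ is nonexpansive and fixes $z$. If $y_n\rightharpoonup w$ and $W_ny_n-y_n\to0$ along an infinite set of indices, then $S_kw=w$ for all $k$.*

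**Proof.** The first claim is immediate from (1). Since $\|S_kU_{n,k+1}y-z\|\le\|y-z\|$, identity (4) gives
$$\frac{1-\zeta_k}{\zeta_k}\|U_{n,k}y-y\|^2\le\|y-z\|^2-\|U_{n,k}y-z\|^2\qquad(y\in H_1,\ k\le n).\tag{6}$$

Take all limits along the given set. Suppose that $U_{n,k}y_n-y_n\to0$, as is true for $k=1$, and put $p_n=U_{n,k+1}y_n$ for $n>k$. By (1), $S_kp_n-y_n\to0$. Using (6) at level $k+1$, the bound $\|S_kp_n-z\|\le\|p_n-z\|$ and the boundedness of $\{y_n\}$, we get
$$\frac{1-\zeta_{k+1}}{\zeta_{k+1}}\|p_n-y_n\|^2\le\|y_n-z\|^2-\|S_kp_n-z\|^2\to0.$$
So the supposition passes from $k$ to $k+1$, and holds for every $k$. Moreover $p_n\rightharpoonup w$ and $S_kp_n-p_n\to0$, so $S_kw=w$ by Lemma 1. □

## 3. Main Results

**Theorem 1.** *Let $A:H_1\to H_2$ be bounded and linear, let $B_1,B_2$ be maximal monotone, and let $G=J_1(I+\gamma A^*(J_2-I)A)$, where $\lambda,\gamma>0$ and $\gamma L<2$. Let $W_n$ be defined by (1) from nonexpansive mappings $S_i:H_1\to H_1$ and weights $\zeta_i\in(0,1)$, and assume that*
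$$\Omega:=\Gamma\cap\bigcap_{i=1}^\infty\mathrm{Fix}(S_i)\ne\emptyset.$$
*Let $f:H_1\to H_1$ be a contraction with constant $\alpha\in(0,1)$, let $D$ be a strongly positive bounded linear operator on $H_1$ with coefficient $\bar\xi$, and let $0<\xi<\bar\xi/\alpha$. Suppose that $\alpha_n,\beta_n,\gamma_n\in(0,1)$ satisfy*

*(C1) $0<a\le\beta_n\le b<1$ for some constants $a,b$ and all $n$;*

*(C2) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

*(C3) $\limsup_n\gamma_n<1$.*

*Then, for every $x_1\in H_1$, the relations*
$$\begin{cases}y_n=G\big(\gamma_nx_n+(1-\gamma_n)W_ny_n\big),\\ x_{n+1}=\alpha_n\xi f(x_n)+\beta_nx_n+[(1-\beta_n)I-\alpha_nD]y_n\end{cases}\tag{7}$$
*determine unique sequences $\{x_n\}$ and $\{y_n\}$. Both converge in norm to the unique $z\in\Omega$ satisfying*
$$\langle(D-\xi f)z,z-p\rangle\le0\qquad\text{for all }p\in\Omega,$$
*or, equivalently, $z=P_\Omega(z-Dz+\xi f(z))$.*

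**Proof.** Put $F=D-\xi f$, $\mu=\bar\xi-\xi\alpha>0$ and $K=\|D\|+\xi\alpha$. Then $F$ is $K$-Lipschitz and $\langle Fx-Fy,x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$.

**Step 1.** *The point $z$ and the iterates are well defined, and $u_n:=\gamma_nx_n+(1-\gamma_n)W_ny_n$ satisfies*
$$\|y_n-z\|\le\|u_n-z\|\le\|x_n-z\|.\tag{8}$$

Since $\Gamma=\mathrm{Fix}(J_1)\cap A^{-1}(\mathrm{Fix}(J_2))$, Lemma 1 shows that $\Omega$ is closed and convex. For every $t>0$, the solutions of the variational inequality are exactly the fixed points of $P_\Omega(I-tF)$. This mapping has Lipschitz constant at most $(1-2t\mu+t^2K^2)^{1/2}$, which is less than $1$ for small $t$. Hence $z$ exists and is unique.

By Lemmas 2 and 3, the first line of (7) is a fixed-point equation for a $(1-\gamma_n)$-contraction, so it determines $y_n$. As $G$ and $W_n$ fix $z$,
$$\|y_n-z\|\le\|u_n-z\|\le\gamma_n\|x_n-z\|+(1-\gamma_n)\|y_n-z\|.$$
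Comparing the outer terms gives $\|y_n-z\|\le\|x_n-z\|$, and (8) follows.

**Step 2.** *If $x_n\rightharpoonup w$ and $x_n-y_n\to0$ along an infinite set of indices, then $w\in\Omega$.*

Along this set, (5) and (8) give
$$\|y_n-Vu_n\|^2+\kappa\|Eu_n\|^2\le\|x_n-z\|^2-\|y_n-z\|^2\to0.$$
Since $u_n-Vu_n=\gamma A^*Eu_n$, any two of $x_n,y_n,Vu_n,u_n$ differ by a sequence tending to zero. Recall that $y_n=J_1Vu_n$ and $Eu_n=(I-J_2)Au_n$. Lemma 1, applied to $J_1$ at $Vu_n\rightharpoonup w$ and to $J_2$ at $Au_n\rightharpoonup Aw$, gives $w\in\Gamma$. By (C3), $W_ny_n-x_n=(u_n-x_n)/(1-\gamma_n)\to0$. Thus $W_ny_n-y_n\to0$, and Lemma 3 gives $w\in\Omega$.

**Step 3.** *Put $c=\min\{a,1-b\}$, $r_n=\|x_n-z\|$, and*
$$d_n=\max\{\|x_n-x_{n+1}\|,\|y_n-x_{n+1}\|\},\qquad q(x)=\mu\|x-z\|^2+2\langle Fz,x-z\rangle.$$
*Then, for all large $n$,*
$$r_n^2-r_{n+1}^2\ \ge\ \frac c2\,d_n^2+\alpha_n\,q(x_{n+1}).\tag{9}$$

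With $g_n=Dy_n-\xi f(x_n)$, the second line of (7) reads
$$\beta_n(x_n-x_{n+1})+(1-\beta_n)(y_n-x_{n+1})=\alpha_ng_n.$$
Use (8), and then expand both squares about $x_{n+1}$:
$$r_n^2\ge\beta_n\|x_n-z\|^2+(1-\beta_n)\|y_n-z\|^2\ge r_{n+1}^2+c\,d_n^2+2\alpha_n\langle g_n,x_{n+1}-z\rangle.$$
Since $\|g_n-Fx_{n+1}\|\le Kd_n$ and $F$ is strongly monotone,
$$2\langle g_n,x_{n+1}-z\rangle\ge q(x_{n+1})+\mu r_{n+1}^2-2Kd_nr_{n+1}\ge q(x_{n+1})-\frac{K^2}{\mu}d_n^2.$$
This proves (9) whenever $\alpha_nK^2/\mu\le c/2$, which holds for large $n$ by (C2).

**Step 4.** *We have $r_n\to0$.*

Fix $\varepsilon>0$ and let
$$N=\{n:\ r_n^2-r_{n+1}^2\le\varepsilon\alpha_n\}.$$
This set is infinite, for otherwise $\sum\alpha_n=\infty$ would force $r_n^2\to-\infty$. For large $n\in N$, inequality (9) gives
$$\frac{c\,d_n^2}{2\alpha_n}+q(x_{n+1})\le\varepsilon.\tag{10}$$
The quadratic $q$ is bounded below and has bounded sublevel sets. Hence $d_n\to0$ along $N$, and $\{x_{n+1}\}_{n\in N}$ is bounded. By Step 2, every weak cluster point $w$ of this sequence lies in $\Omega$, and so satisfies $\langle Fz,w-z\rangle\ge0$. Therefore
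$$\liminf_{n\in N}\,\langle Fz,x_{n+1}-z\rangle\ge0.$$
By (10), there is then an $m\in N$ such that $\mu r_{n+1}^2\le2\varepsilon$ for all $n\in N$ with $n\ge m$. For $n\notin N$ we have $r_{n+1}<r_n$. By induction from $m$, it follows that $\mu r_{n+1}^2\le2\varepsilon$ for every $n\ge m$.

As $\varepsilon$ was arbitrary, $x_n\to z$. By (8), also $y_n\to z$. □

**Remark 1.** Theorem 1 contains [4, Theorem 1], which assumes in addition that $\liminf\gamma_n>0$, $\gamma_{n+1}-\gamma_n\to0$, $\gamma L<1$ and, as a standing hypothesis, $\sup_i\zeta_i<1$. The analogous restrictions on $\gamma_n$ and $\zeta_i$ were removed in [11] for the scheme studied there.

**Remark 2.** The proof in [4] uses the bound $\|(1-\beta_n)I-\alpha_nD\|\le1-\beta_n-\alpha_n\bar\xi$, numbered (21) there. This can fail when $D$ is not self-adjoint. For $D(s,t)=(s-t,s+t)$ on $\mathbb R^2$ and $\bar\xi=1$, the norm equals $\big((1-\beta_n-\alpha_n)^2+\alpha_n^2\big)^{1/2}$. The proof above needs no estimate of this norm, so it covers such operators, as the statement in [4] requires.

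## 4. Conclusions

The theorem of Ceng and Yuan follows from inequality (9), applied at the steps of slow decrease, together with the identification of weak limits in Step 2. Only textbook facts about Hilbert spaces and resolvents are quoted. The table lists the ingredients of the two closest arguments that this proof does without.

| Ingredient | Ceng–Yuan [4] | Sulaver [11] (related scheme) | This paper |
|---|---|---|---|
| Preliminary bound on the whole orbit | yes | yes | no |
| Asymptotic regularity by Suzuki's lemma | yes | no | no |
| Limit mapping $W$ and uniform convergence to it | yes | no | no |
| Weighted residual estimate over all levels of $W_n$ | no | yes | no |
| Separate recursion (2) and its analysis | yes | yes | no |
| Two cases according to eventual monotonicity | no | yes | no |

## References

1. Moudafi, A. Split monotone variational inclusions. *J. Optim. Theory Appl.* **2011**, *150*, 275–283.
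2. Byrne, C.; Censor, Y.; Gibali, A.; Reich, S. The split common null point problem. *J. Nonlinear Convex Anal.* **2012**, *13*, 759–775.
3. Shimoji, K.; Takahashi, W. Strong convergence to common fixed points of infinite nonexpansive mappings and applications. *Taiwan. J. Math.* **2001**, *5*, 387–404.
4. Ceng, L.-C.; Yuan, Q. Strong convergence of a new iterative algorithm for split monotone variational inclusion problems. *Mathematics* **2019**, *7*, 123.
5. Suzuki, T. Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals. *J. Math. Anal. Appl.* **2005**, *305*, 227–239.
6. Maingé, P.-E. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **2008**, *16*, 899–912.
7. Saejung, S.; Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **2012**, *75*, 742–750.
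8. Barros, P.; Guigues, V.; Behling, R.; Santos, L.-R. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. Preprint, arXiv:2601.14451.
9. Aoyama, K.; Kohsaka, F. Viscosity approximation process for a sequence of quasinonexpansive mappings. *Fixed Point Theory Appl.* **2014**, *2014*, 17.
10. Cegielski, A.; Reich, S.; Zalas, R. Regular sequences of quasi-nonexpansive operators and their applications. *SIAM J. Optim.* **2018**, *28*, 1508–1532.
11. Sulaver, E. Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems. Preprint, arXiv:2612.42517.
12. Shor, N.Z. *Minimization Methods for Non-Differentiable Functions*; Springer: Berlin, Germany, 1985.
13. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
14. Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Am. Math. Soc.* **1967**, *73*, 591–597.
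15. Nakajo, K.; Shimoji, K.; Takahashi, W. Strong convergence to common fixed points of families of nonexpansive mappings in Banach spaces. *J. Nonlinear Convex Anal.* **2007**, *8*, 11–34.
16. Chancelier, J.-P. A note on strong convergence to common fixed points of nonexpansive mappings in Hilbert spaces. Preprint, arXiv:0909.3393.
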